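# Maximizing Subadditive Set Functions with Connectivity Constraint: A Near-Optimal Black-Box Reduction on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much harder it is to deploy $k$ routers as a connected network than to deploy them freely. Kuo, Lin, and Tsai reduce the first problem to the second with a loss of $O(\sqrt k)$, and their reduction works for every nondecreasing subadditive goal. We study the least loss that such a black-box reduction can have. For an undirected graph $G$ with $n$ locations, we define a packing parameter $\sigma(G,k)$ and give a polynomial-time reduction with ratio $O(\sigma)$. On every graph, any reduction with polynomially many queries has ratio $\Omega(\sigma/\log n)$, even with exact solvers for matroid and knapsack constraints. The optimal worst-case ratio is $\Theta(\sqrt k)$ in terms of $k$ and $\Theta((n/\log n)^{1/3})$ in terms of $n$. On square grids with $\log n\le k\le\sqrt n$, it is $\Theta((k/\log n)^{1/3})$. For goals within a factor $1+\epsilon$ of a submodular function, the optimal worst-case ratio with an exact solver is $\Theta(\sqrt{\epsilon k})$, provided that $k^{\delta-1}\le\epsilon\le1$ for a fixed $\delta>0$. We also obtain ratio $O((n\log n)^{1/3})$ for subadditive goals under heterogeneous deployment costs.

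## I. INTRODUCTION

The routers of a wireless mesh network must form a connected graph in order to reach the gateway. Kuo, Lin, and Tsai [1] modeled deployment as the choice of at most $k$ connected locations that maximize a nondecreasing submodular function. They sought one algorithm for many goals, and their solution is a reduction. It chooses $\sqrt k$ locations in a ball of radius $\sqrt k$ while ignoring connectivity, and then joins them by shortest paths. Its approximation ratio is $O(\sqrt k)$.

Much better ratios are now known for submodular goals [2]–[4]. However, the reduction of [1] is more general than its statement. Outside the subroutine that ignores connectivity, its analysis needs only monotonicity and subadditivity, that is, $f(A\cup B)\le f(A)+f(B)$.

This matters because network goals easily fail to be submodular. For example, let $f(S)$ be the largest number of routers in $S$ that can transmit at the same time. This function is subadditive. If $b$ interferes with $a$ and $c$, which do not interfere with each other, then $c$ adds nothing to $\{b\}$ but adds one to $\{a,b\}$. Hence $f$ is not submodular.

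We therefore ask the following question. *If the deployment problem can be solved without the connectivity constraint, how well can it be solved with the constraint, and which property of the graph decides the answer?* Our contributions are listed below. All goals are nondecreasing, graphs are undirected, no root is prescribed, and the lower bounds are for polynomially many queries.

- We define the *spread* $\sigma(G,k)$. For subadditive goals, one algorithm achieves ratio $O(\sigma)$ on every graph. Every reduction has ratio $\Omega(\sigma/\log n)$, even one designed for that graph alone.
- We determine the optimal ratio up to a constant factor in the worst case over $k$, in the worst case over $n$, and on grids of fixed dimension and side at least $k\ge\log n$. In particular, the factor $\sqrt k$ of [1] is optimal among black-box reductions.
- Given an exact solver, a relative departure $\epsilon$ from submodularity costs $\Theta(\sqrt{\epsilon k})$ in the worst case, for $k^{\delta-1}\le\epsilon\le1$.
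- For subadditive goals and arbitrary positive costs, we give ratio $O((n\log n)^{1/3})$. It does not depend on the budget or the maximum degree, and it is optimal up to a factor $O(\log^{2/3}n)$.

We do not improve the known ratios for exactly submodular goals.

Section II treats subadditive goals, Section III approximately submodular goals, and Section IV heterogeneous costs. Section V discusses earlier work, and Section VI concludes.

## II. CONNECTED SUBADDITIVE SET FUNCTION PROBLEM

We first define the problem and the spread. We then present the algorithm and the lower bound, and apply both to several families of networks.

### A. Preliminaries

Throughout, $G=(V,E)$ is a connected undirected graph with $n$ vertices, $2\le k\le n$, and logarithms are binary. A set is *feasible* if it is connected and has at most $k$ vertices. We write $N_R(S)$ for the set of vertices within $R$ hops of $S$. A set is *$\alpha$-separated* if its pairwise distances exceed $\alpha$. For a vector $y$, let $y(S)=\sum_{v\in S}y_v$.

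**Definition 1.** A *goal* is a nondecreasing function $f$ on the subsets of $V$ with $f(\emptyset)=0$. It is *$\epsilon$-submodular* if $g\le f\le(1+\epsilon)g$ for some submodular goal $g$, which is unknown to the algorithm (cf. [5]). Let $\mathcal H_\epsilon$ be the class of goals that are both subadditive and $\epsilon$-submodular.

**Problem 1.** Given $G$, $k$, and a goal $f$, find a feasible set that maximizes $f$.

**Definition 2.** A *reduction* is an algorithm for Problem 1 that knows $G$ and $k$ and accesses $f$ only by the following queries.

1) *Matroid query:* given a matroid $\mathcal I$ on $V$ and prices $p\ge0$, maximize $f(S)-p(S)$ over $S\in\mathcal I$.

2) *Knapsack query:* given weights $w\ge0$, maximize $f(S)$ subject to $w(S)\le1$.

The answer is a maximizer $S$ together with $f(S)$. Ties are broken by a fixed order on sets. A reduction may be adaptive and randomized, and its computation is unrestricted. It has ratio $\rho$ on a class of goals if its expected value is at least $OPT/\rho$ for each of them. It is *polynomial* if it makes at most $n^c$ queries for a constant $c$. Constants in lower bounds for polynomial reductions may depend on $c$.

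Matroid queries include value queries and demand queries. Our algorithms in Sections II and IV need only value queries and a subroutine $\mathrm{Solve}(U,m)$, which returns a $\beta$-approximately best subset of $U$ of size at most $m$. A matroid query gives $\beta=1$. For subadditive goals, polynomially many demand queries give $\beta=2$ [6].

**Definition 3.** The *spread* $\sigma(G,k)$ is the least integer $\alpha\ge1$ with the following property: for every feasible set $F$, every $\alpha$-separated subset of $N_{k/\alpha}(F)$ has at most $k$ vertices.

The property is preserved when $\alpha$ increases. If it fails for $\alpha$, then two separated vertices share a nearest vertex of $F$. Thus
$$\alpha<\sigma\ \Longrightarrow\ \alpha<2k/\alpha,\tag{1}$$
and so $\sigma\le\lceil\sqrt{2k}\,\rceil\le k$. As an illustration, let $F$ be a straight line in a large square grid. Its neighborhood holds about $k^2/\alpha^3$ separated vertices, and this number equals $k$ at $\alpha=k^{1/3}$.

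We will use the following form of Claim 2 of [1].

**Lemma 1.** For every integer $s\ge1$, a connected set $S$ can be covered by at most $\lceil2|S|/s\rceil$ walks inside $S$, each listing at most $s$ vertices.

**Proof:** A depth-first traversal of a spanning tree lists $2|S|-1$ vertices. Cut this list into consecutive parts of at most $s$ entries. ∎

### B. Approximation Algorithm

The high-level idea is to replace the center of the ball in [1] by a connected *backbone* of $O(k)$ vertices. Any $k/\alpha$ locations within $O(\alpha)$ hops of a backbone can be attached to it with $O(k)$ routers. It therefore suffices to prepare a small family of backbones, of which $O(\alpha)$ come close to the whole optimal solution.

**Lemma 2.** Let $c_0\ge1$ be a constant and $1\le\alpha\le2k$. Let $\mathcal B$ be a family of connected sets, each of size at most $c_0k$. Suppose that every feasible set lies within distance $c_0\alpha$ of the union of at most $c_0\alpha$ members of $\mathcal B$. Then $|\mathcal B|$ calls to Solve and $O(|\mathcal B|)$ value queries give ratio $O(\beta\alpha)$ for subadditive goals.

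**Proof:** Let $m=\lceil k/\alpha\rceil$. For each $D\in\mathcal B$, call $\mathrm{Solve}(N_{c_0\alpha}(D),m)$ and join the answer to $D$ by shortest paths. The result is connected and has at most $c_0k+c_0\alpha m\le4c_0k$ vertices. Cover it by $O(1)$ feasible sets using Lemma 1. Return the best feasible set found.

Assign each vertex of an optimal set $F^*$ to a nearby member among the $c_0\alpha$ given by the hypothesis. Split each class into parts of size at most $m$. There are at most $c_0\alpha+k/m\le(c_0+1)\alpha$ parts, so one has value at least $f(F^*)/((c_0+1)\alpha)$. This part is a candidate in one call to Solve. That call loses a factor $\beta$, and the final covering loses a constant factor by subadditivity. ∎

The difficulty is that balls around different parts of $F^*$ may be large and may overlap heavily. Algorithm 1 handles this by first dividing the dense parts of the graph into disjoint *districts*.

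---
**Algorithm 1:** Backbones for a positive integer $\alpha\le2k$

1. Let $m=\lceil k/\alpha\rceil$ and $r=\lfloor k/(13\alpha^2)\rfloor$.
2. Choose a maximal $\alpha$-separated set $Z\subseteq V$. If $r=0$, return the singletons of $Z$.
3. Let $H$ be the graph on $Z$ that joins vertices at distance at most $3\alpha$ in $G$. Set $H'=H$.
4. While some ball of radius $r$ in $H'$ has at least $m$ vertices, call it a *core* and delete it from $H'$.
5. Grow all cores by $r$ rounds of simultaneous breadth-first search in $H$, giving each reached vertex to one core. Call the resulting disjoint sets *districts*.
6. Take every ball of radius $r$ in the final $H'$. For each district, also take the walks in $H$ given by Lemma 1 with $s=m$.
7. In each set from Line 6, replace the edges of a spanning tree by shortest paths of $G$. Return the resulting sets.
---

**Lemma 3.** Algorithm 1 returns $O(n)$ connected sets of size at most $3k$. If $\alpha\ge\sigma$, every feasible set $F$ lies within distance $2\alpha$ of the union of at most $55\alpha$ of them.

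**Proof:** Each set in Line 6 has at most $m$ vertices, so it yields at most $1+3\alpha(m-1)\le3k$ vertices of $G$. A district $\Delta$ has at least $m$ vertices, so it contributes at most $3|\Delta|/m$ sets. This proves the first statement.

By maximality of $Z$, each vertex $v$ has some $\phi(v)\in Z$ within distance $\alpha$. If $r=0$, then $k<13\alpha^2$, and $F$ is covered by at most $26\alpha$ walks of at most $\alpha$ vertices. Each walk lies within distance $2\alpha$ of one vertex of $Z$, as required.

Now let $r\ge1$. Then $k<26r\alpha^2$, so $F$ is covered by at most $52\alpha$ walks $W$ of at most $r\alpha$ vertices. Vertices at most $\alpha$ steps apart on $W$ have equal or adjacent images in $H$. Hence the subgraph of $H$ induced by $\phi(W)$ has diameter at most $r$. There are two cases.

Case 1: $\phi(W)$ meets no core. Then it lies in one ball of radius $r$ in the final $H'$. These walks need at most $52\alpha$ backbones in total.

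Case 2: $\phi(W)$ meets a core. Then all its vertices are within $r$ hops of a core in $H$, so they all belong to districts. A district has diameter at most $4r$ in $H$. Thus every district that meets $\phi(F)$ lies within distance
$$\alpha+12r\alpha\le13r\alpha\le k/\alpha$$
of $F$ in $G$. The union of these districts is $\alpha$-separated, so it has at most $k$ vertices by Definition 3. Since districts are disjoint, they contribute at most $3k/m\le3\alpha$ backbones in total. ∎

**Theorem 1.** For subadditive goals, there is a deterministic polynomial-time reduction with ratio $O(\beta\,\sigma(G,k))$ on every graph. It makes $O(n\log k)$ calls to Solve, all chosen before any answer is seen.

**Proof:** Run Algorithm 1 and the procedure of Lemma 2, with $c_0=55$, for every power of two $\alpha\le2k$. Return the best result. All results are feasible, and some tried value satisfies $\sigma\le\alpha<2\sigma$. ∎

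### C. Lower Bound

We first construct goals that hide a random set from all queries. We then place this construction inside an arbitrary graph.

Fix $0<\epsilon\le1$, a real $\lambda\ge6$, and positive integers $a,\ell,q$. Put
$$\eta=\epsilon/3,\qquad t=\lceil q\ell a/\eta\rceil .$$
Let $X\subseteq V$ be a disjoint union of *blocks*. Each block consists of $\ell$ disjoint *cells* of $a$ vertices. Select each block independently with probability $\eta/(\lambda a)$, and let $P$ be the union of the selected blocks.

Let $\mathcal A$ consist of the subsets of $X$ formed by at most one vertex from each cell together with at most $t$ further vertices. It is a matroid, being the union of a partition matroid and a uniform matroid. Making the vertices of $P$ free gives the larger matroid
$$\mathcal A_P=\{A\subseteq X: A\setminus P\in\mathcal A\}.$$
Let $g_P(S)$ be the rank of $S\cap X$ in $\mathcal A_P$, and define
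$$f_P=\max\{(1+\epsilon)g_\emptyset,\ g_P\}.\tag{2}$$
A maximum of subadditive functions is subadditive, and $g_P\le f_P\le(1+\epsilon)g_P$. Hence $f_P\in\mathcal H_\epsilon$.

Informally, a set is valuable if it is scattered over many cells or if it lies in $P$. Only sets of the second kind will be cheap to connect, but the solver will keep returning sets of the first kind.

**Lemma 4.** Fix weights $y\ge0$ on $X$, and let $y^*=\max_{A\in\mathcal A}y(A)$. With probability at least $1-(e/\lambda)^q$, every $A\in\mathcal A_P$ satisfies $y(A)\le(1+\eta)y^*$.

**Proof:** We may assume $y^*>0$. Let $A^*\in\mathcal A$ consist of a heaviest vertex from each cell and the $t$ heaviest remaining vertices. Let $\theta$ be the smallest weight among these $t$ vertices. If fewer than $t$ remain, take them all and let $\theta=0$. Put
$$z_v=\min\{y_v,\theta\},\qquad \Phi=t\theta+\sum_{\text{cells }C}\max_{v\in C}z_v .$$
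Then $z(A^*)=\Phi$, and $z(A)\le\Phi$ for all $A\in\mathcal A$. Also, $y_v=z_v$ outside $A^*$. Hence every $A\in\mathcal A_P$ satisfies
$$y(A)\le z(A\setminus P)+z(P)+\sum_{v\in X}(y_v-z_v)\le y(A^*)+z(P)\le y^*+z(P).$$

It remains to bound $z(P)$. Since $t\theta\le\Phi\le y^*$, each block has $z$-weight at most $\ell a\theta\le\eta y^*/q$. Since $z(X)\le a\Phi$, the mean of $z(P)$ is at most $\eta y^*/\lambda$. By the Chernoff bound, a sum of independent variables in $[0,u]$ with mean at most $x/\lambda$ reaches $x$ with probability at most $(e/\lambda)^{x/u}$. Take $x=\eta y^*$ and $u=x/q$. ∎

**Lemma 5.** A fixed query has the same answer for $f_P$ and $f_\emptyset$ with probability at least $1-(e/\lambda)^q$.

**Proof:** Call a set $S$ allowed by the query *exceptional* if $g_P(S)>(1+\epsilon)g_\emptyset(S)$. The two goals agree on all other allowed sets. It suffices to show that, for every exceptional $S$, the quantity $g_P(S)-p(S)$ is strictly below the optimum of the query for $f_\emptyset$. Here $p=0$ for a knapsack query. For an exceptional $S$, choose $A\subseteq S$ with $A\in\mathcal A_P$ and $|A|=g_P(S)>0$.

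Case 1: a matroid query $(\mathcal I,p)$. Let $y_v=\max\{0,1-p_v/(1+\epsilon)\}$ on $X$, and let $\omega$ be the maximum $y$-weight of a set in $\mathcal I\cap\mathcal A$. The optimum for $f_\emptyset$ is $(1+\epsilon)\omega$. If $\omega=0$, each vertex of $A$ has price above one, so $g_P(S)-p(S)<0$.

Suppose $\omega>0$. The weight-splitting theorem for matroid intersection [7] gives nonnegative vectors with $y'+y''=y$ and
$$\omega=\max_{I\in\mathcal I,\,I\subseteq X}y'(I)+\max_{I\in\mathcal A}y''(I).$$
These vectors do not depend on $P$. In the event of Lemma 4 for $y''$,
$$g_P(S)-p(S)\le y(A)=y'(A)+y''(A)\le(1+\eta)\omega<(1+\epsilon)\omega .$$

Case 2: a knapsack query $w$. Let $\omega$ be the largest size of a set in $\mathcal A$ of weight at most one. The optimum for $f_\emptyset$ is again $(1+\epsilon)\omega$. If $\omega<t$, every allowed set has fewer than $t$ vertices in $X$, so none is exceptional. Assume therefore that $\omega\ge t\ge1/\eta$.

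Let $w_1\le w_2\le\cdots$ be the weights in a minimum-weight basis of $\mathcal A$. A lightest independent set of size $j$ weighs $w_1+\dots+w_j$. If the basis has size $\omega$, let $\mu=0$. Otherwise $w_1+\dots+w_{\omega+1}>1$, and we let $\mu=1/w_{\omega+1}$. Put $y_v=\max\{0,1-\mu w_v\}$.

In the first situation $y^*=\omega$. In the second, $y^*=\sum_{i\le\omega+1}(1-\mu w_i)\le\omega+1-\mu$. Thus $\mu+y^*\le\omega+1$ in both. In the event of Lemma 4 for $y$,
$$|A|\le\mu\,w(A)+y(A)\le(1+\eta)(\omega+1)\le(1+\eta)^2\omega<(1+\epsilon)\omega .$$
This completes the proof. ∎

**Lemma 6.** Let $F_0$ be feasible, let $\alpha\ge1$ be an integer, and let $R\ge\alpha/2$. Suppose that $N_R(F_0)$ contains an $\alpha$-separated set of $K$ vertices. Let $0<\epsilon\le1$, $\lambda\ge6$, and $Q\ge1$, and let $q$ be an integer with $(\lambda/e)^q\ge2kQ$. Then every reduction with at most $Q$ queries has ratio
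$$\Omega\!\left(\frac{\min\{k,\ \epsilon K/\lambda\}}{k/\alpha+qR/\epsilon}\right)$$
on $\mathcal H_\epsilon$, where the hidden constant is absolute.

**Proof:** Let $\eta=\epsilon/3$ and $\kappa=\min\{k,\eta K/\lambda\}$. We may assume $\kappa\ge48R$, since otherwise the claimed bound is at most a constant. We construct the cells and blocks, and then compare the optimum with the value of the reduction.

*Construction.* Extend the given set to a maximal $\alpha$-separated subset $Z$ of the connected set $N_R(F_0)$. Join two vertices of $Z$ if their distance is at most $3\alpha$. By maximality, the resulting graph is connected. The vertices of any connected graph can be listed so that consecutive ones are within three hops [8]. Hence $Z$ can be listed with consecutive distances at most $9\alpha$ in $G$.

Let $a=\lceil\alpha/4\rceil$ and $\ell=\lceil R/\alpha\rceil$, so that
$$R/4\le\ell a\le\ell\alpha\le3R .$$
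The cell of $z\in Z$ consists of the first $a$ vertices of a shortest path from $z$ to another vertex of $Z$. Distinct cells are more than $\alpha/2$ apart. Form $\lfloor\lambda\kappa/(\eta\ell)\rfloor$ disjoint blocks of $\ell$ consecutive cells. There are enough cells because $\lambda\kappa/\eta\le K$. Define $P$ and $f_P$ as in Eq. (2).

*The optimum.* The expected number of selected blocks lies between $\kappa/(2\ell a)\ge8$ and $\kappa/(\ell a)\le4k/R$. By Chebyshev's inequality, with probability at least $1/2$ their number is between one half and three halves of its mean. In that event, $|P|\ge\kappa/4$ and at most $6k/R$ blocks are selected.

Each block can be joined to $F_0$ using at most $R+9\alpha\ell+a\ell\le31R$ new vertices. So $P$ lies in a connected set of at most $187k$ vertices, which is covered by $374$ feasible sets. Since $f_P(S)\ge|S\cap P|$, the expected optimum is $\Omega(\kappa)$.

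*The reduction.* A walk of at most $\lfloor\alpha/2\rfloor+1$ vertices meets at most one cell. By Lemma 1, every feasible $F$ therefore meets at most $4k/\alpha+1$ cells, and
$$f_\emptyset(F)\le2(t+4k/\alpha+1)=O(k/\alpha+qR/\epsilon).\tag{3}$$

Fix the random bits of the reduction and run it on $f_\emptyset$. This gives at most $Q$ fixed queries and an output $F$. Append a value query for $F$. By Lemma 5, all these answers are unchanged for $f_P$, except with probability $(Q+1)(e/\lambda)^q\le1/k$. If they are unchanged, the reduction outputs $F$ on $f_P$, and its value is bounded by Eq. (3). In any event, its value is at most $2k$.

Its expected value is thus $O(k/\alpha+qR/\epsilon)$. A reduction with ratio $\rho$ has expected value $\Omega(\kappa)/\rho$ after averaging over $P$, and the lemma follows. ∎

**Theorem 2.** For every $G$ and $k$, every $0<\epsilon\le1$, and every $Q\ge n$, a reduction with at most $Q$ queries has ratio $\Omega(\epsilon^2\sigma(G,k)/\log Q)$ on $\mathcal H_\epsilon$. In particular, for subadditive goals and constant $\beta$, Theorem 1 is within a factor $O(\log n)$ of the best polynomial reduction on every graph.

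**Proof:** Assume $\sigma\ge2$, and let $\alpha=\sigma-1$ and $R=k/\alpha$. Definition 3 gives a feasible $F_0$ to which Lemma 6 applies with $K=k$, and Eq. (1) gives $R>\alpha/2$. Take $\lambda=6$ and $q=\lceil\log(2kQ)\rceil$. ∎

### D. Applications

We now remove the logarithmic gap in three settings. All upper bounds in this subsection are attained in polynomial time, and they hold for any constant $\beta$.

**Theorem 3.** Let $1/k\le\epsilon\le1$. Every polynomial reduction has worst-case ratio $\Omega(\sqrt{\epsilon k})$ on $\mathcal H_\epsilon$, even on trees. Hence, for subadditive goals, the optimal worst-case ratio in terms of $k$ is $\Theta(\sqrt k)$.

**Proof:** Assume $k\ge8$, and let $\alpha=R=\lceil\sqrt{\epsilon k}\,\rceil$. Attach $K=k^3$ paths of length $\alpha$ to a common center, and let $F_0$ consist of the center. The ends of the paths are $\alpha$-separated, and $n\le k^4$. With $\lambda=k$, a constant $q$ suffices in Lemma 6. The ratio is $\Omega(k/(k/\alpha+\alpha/\epsilon))=\Omega(\sqrt{\epsilon k})$. For the last statement, take $\epsilon=1$ and use Theorem 1 with Eq. (1). ∎

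**Theorem 4.** For subadditive goals, the optimal worst-case ratio of polynomial reductions in terms of $n$ is $\Theta((n/\log n)^{1/3})$. The lower bound holds on unit disk graphs of maximum degree three, on which it also equals $\Omega(\sqrt{k/\log k})$.

**Proof:** For the lower bound, let $F_0$ be a path of $k$ vertices. Attach a path of length $\alpha=R=\lceil\sqrt{k/\log k}\,\rceil$ to every second vertex. This comb is an induced subgraph of the square lattice, and hence a unit disk graph. Apply Lemma 6 to its $\lceil k/2\rceil$ tips, with $\epsilon=1$, $\lambda=6$, and $q=O(\log k)$. The ratio is $\Omega(\alpha)$, and $n=\Theta(k\alpha)=\Theta(\alpha^3\log n)$.

For the upper bound, let $\alpha=\lceil(n/\log n)^{1/3}\rceil$. If $k\le\alpha^2$, use the ratio $O(\sqrt k)$. Otherwise let $b=\lfloor k/\alpha^2\rfloor$. By Lemma 1, cover $V$ by $O(\alpha\log n)$ connected *tiles* of at most $\alpha^2$ vertices. Divide the tiles into $O(\alpha)$ *batches* of at most $\lceil\log n\rceil$ tiles. For every group of at most $b$ tiles from one batch, compute a 2-approximate Steiner tree on their union. Keep it as a backbone if it has at most $4k$ vertices. There are $O(\alpha n)$ groups.

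Cover a feasible set $F$ by $O(k/\alpha)=O(\alpha b)$ walks of at most $\alpha$ vertices, and mark one tile that meets each walk. Then $F$ lies within distance $\alpha$ of the marked tiles. These tiles can be divided into $O(\alpha)$ groups of the above form. Each group, together with $F$, is a connected set of at most $2k$ vertices, so its backbone was kept. Lemma 2 now applies. ∎

The simulations in [1] place the candidate locations on a grid. The exponent in the next theorem appeared as an upper bound, for submodular goals in doubling dimension $d$, in the work of Cadena, Marathe, and Vullikanti [9]. We add the logarithmic saving and the matching lower bound.

**Theorem 5.** Fix $d\ge2$. Let $G$ be the $d$-dimensional grid of side $n^{1/d}$, and let $\log n\le k\le n^{1/d}$. For subadditive goals, the optimal ratio of polynomial reductions is
$$\Theta\big((k/\log n)^{(d-1)/(2d-1)}\big).$$

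**Proof:** Put $x=k/\log n$, $\alpha=\lceil x^{(d-1)/(2d-1)}\rceil$, and $R=\lceil x^{d/(2d-1)}\rceil$. Then $\alpha\le R\le k$, and
$$\alpha R=\Theta(x),\qquad (R/\alpha)^{d-1}=\Theta(\alpha).$$

Let $F_0$ be a straight line of $k$ vertices. A sublattice of spacing $\alpha+1$ has $\Omega((k/\alpha)(R/\alpha)^{d-1})=\Omega(k)$ points in $N_R(F_0)$. Apply Lemma 6 with $\epsilon=1$, $\lambda=6$, and $q=O(\log n)$. Since $qR=O(k/\alpha)$, the ratio is $\Omega(\alpha)$.

For the upper bound, partition the grid into boxes of side $R$, allowing the last box in each direction to be shorter. In each box, connect a sublattice of spacing $\alpha$ by a tree of $O(\alpha(R/\alpha)^d)=O(x)$ vertices. For every connected group of at most $\lceil\log n\rceil$ boxes, join their trees by paths of length $O(R)$. This gives a backbone of $O(k)$ vertices. The adjacency graph of the boxes has bounded degree, so there are $n^{O(1)}$ groups.

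A walk of at most $R$ vertices meets at most $2^d$ boxes. Hence a feasible set meets a connected family of $O(k/R)=O(\alpha\log n)$ boxes. By Lemma 1, this family is covered by $O(\alpha)$ groups. Every vertex of a box is within distance $d\alpha$ of its tree, so Lemma 2 applies. ∎

## III. CONNECTED APPROXIMATELY SUBMODULAR FUNCTION PROBLEM

We next show that the dependence on $\epsilon$ in Theorem 3 is tight. We use the recursive greedy method [10], [11], in a form close to that of [3]. The idea is to stop the recursion while it has only $O(1/\epsilon)$ last-level choices to combine, and to make those choices with the solver. Their errors then add up to a constant multiple of the value found. In this section, the solver must be exact.

Fix $0<\delta\le1$ and let $k^{\delta-1}\le\epsilon\le1$. Constants may depend on $\delta$. Put
$$\alpha=\lceil\sqrt{\epsilon k}\,\rceil,\quad h=\lceil2/\delta\rceil,\quad b=\lceil(k/\alpha^2)^{1/h}\rceil,\quad s_j=\alpha b^j .$$
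We have $\alpha^h\ge k$ and $k/\alpha^2\le b^h\le2^h\max\{1,k/\alpha^2\}$. Consequently,
$$b\le\alpha,\qquad s_h\ge k/\alpha,\qquad \alpha s_h=O(k),\qquad \epsilon b^h=O(1).\tag{4}$$

---
**Algorithm 2:** $\mathrm{Grow}(j,v,Y)$, where $Y$ is connected and contains $v$

1. If $j=0$, find $S\subseteq N_\alpha(\{v\})$ with $|S|\le\alpha$ that maximizes $f(Y\cup S)$. Return $Y$ together with shortest paths from $v$ to the vertices of $S$.
2. Otherwise, repeat Lines 3 and 4 exactly $b$ times.
3. For each $u\in N_{s_j}(\{v\})$, let $Y_u=\mathrm{Grow}(j-1,u,Y\cup\Pi_{vu})$, where $\Pi_{vu}$ is a shortest path from $v$ to $u$.
4. Replace $Y$ by the set $Y_u$ of largest $f$-value.
5. Return $Y$.
---

Line 1 is a matroid query in which the vertices of $Y$ are free. We run $\mathrm{Grow}(h,v,\{v\})$ for every $v\in V$, which takes time $n^{O(h)}$.

Let $g$ be a submodular goal with $g\le f\le(1+\epsilon)g$, and write $g(W\mid Y)=g(W\cup Y)-g(Y)$. Let $\Gamma$ be the largest $g$-value of a set returned by any call, at any level.

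**Lemma 7.** Suppose that $\mathrm{Grow}(j,v,Y)$ returns $Y'$. Every walk $W$ that starts at $v$ and lists at most $s_j$ vertices satisfies
$$g(W\mid Y)\le(j+1)\big(g(Y')-g(Y)\big)+(j+1)^2b^j\epsilon\Gamma .$$

**Proof:** We use induction on $j$. If $j=0$, then $W$ is a candidate in Line 1. Hence $g(Y\cup W)\le f(Y')\le g(Y')+\epsilon\Gamma$.

Let $j\ge1$. Cut $W$ into walks $W_1,\dots,W_b$ of at most $s_{j-1}$ vertices, adding copies of the one-vertex walk $v$ if necessary. Let $Y=Y^0,Y^1,\dots,Y^b=Y'$ be the successive current sets. Iteration $i$ tries the first vertex $u$ of $W_i$. With $\tilde Y=Y^{i-1}\cup\Pi_{vu}$, monotonicity and the induction hypothesis give
$$\begin{aligned}
g(W_i\mid Y^{i-1})&\le g(\tilde Y)-g(Y^{i-1})+g(W_i\mid\tilde Y)\\
&\le j\big(g(Y_u)-g(Y^{i-1})\big)+j^2b^{j-1}\epsilon\Gamma .
\end{aligned}$$
By Line 4, $g(Y_u)\le f(Y^i)\le g(Y^i)+\epsilon\Gamma$. Summing over $i$ yields
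$$\sum_{i=1}^b g(W_i\mid Y^{i-1})\le j\big(g(Y')-g(Y)\big)+(j^2+j)b^j\epsilon\Gamma .$$
Finally, $g(W\mid Y)\le g(Y')-g(Y)+g(W\mid Y')$, and submodularity bounds the last term by the sum above. ∎

**Theorem 6.** Fix $0<\delta\le1$, and let $k^{\delta-1}\le\epsilon\le1$. For $\epsilon$-submodular goals, the optimal worst-case ratio of polynomial reductions is $\Theta(\sqrt{\epsilon k})$.

**Proof:** The lower bound is Theorem 3. For the upper bound, every set formed during $\mathrm{Grow}(j,v,Y)$ has at most $|Y|+(j+1)\alpha s_j$ vertices. Indeed, Line 1 adds at most $\alpha s_0$ vertices. For $j\ge1$, induction bounds the total addition by $b(s_j+j\alpha s_{j-1})\le(j+1)\alpha s_j$. By Eq. (4), all returned sets therefore have $O(k)$ vertices, and they are connected.

Among the sets returned at all levels, take one of largest $f$-value. Its $g$-value is at least $\Gamma/2$. Cover it by $O(1)$ feasible sets and output the one of largest $f$-value, which is $\Omega(\Gamma)$.

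An optimal set $F^*$ is covered by at most $2\alpha$ walks of at most $s_h$ vertices. By Lemma 7 and Eq. (4), each has $g$-value $O(\Gamma)$. Hence $f(F^*)\le2g(F^*)=O(\alpha\Gamma)$. ∎

## IV. CONNECTED SUBADDITIVE FUNCTION PROBLEM WITH BUDGET CONSTRAINT

### A. Problem Definition

**Problem 2.** Given $G$, positive vertex costs $w$, a budget $B$, and a subadditive goal $f$, find a connected set $S$ with $w(S)\le B$ that maximizes $f$.

We call such sets *affordable*, and we assume that some vertex is affordable. Reductions are defined as before. Problem 1 is the case of unit costs, so our lower bounds carry over.

### B. Approximation Algorithm

The algorithm has two steps. It first removes affordable trees that contain many remaining vertices. Afterwards, every affordable set contains few remaining vertices, and the ball method of [1] handles these. The next lemma is a form of that method without the degree factor, which D'Angelo, Delfaraz, and Gilbert [12] removed for submodular goals.

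**Lemma 8.** Given $U\subseteq V$ and an integer $s\ge1$, at most $n$ calls to Solve yield an affordable set $S$ with the following property. Every affordable $F$ with $|F\cap U|\le s^2$ satisfies $f(F\cap U)\le2s\beta f(S)$.

**Proof:** For each $r$ with $w(r)\le B$, let $U_r$ consist of the vertices of $U$ that have a path to $r$ of cost at most $(B-w(r))/s$, not counting $r$. Join the answer of $\mathrm{Solve}(U_r,s)$ to $r$ by these paths. The result is affordable. Let $S$ be the best result.

Root a spanning tree of $F$ at its most expensive vertex $r_0$, and put $\tau=(B-w(r_0))/s$. Measure an upward path by its cost without its top vertex. While some remaining vertex has a path to $r_0$ of cost above $\tau$, choose a vertex $v$ for which this cost is largest. Let $r$ be the highest ancestor of $v$, possibly $v$ itself, reached at cost at most $\tau$. Declare $r$ a *center* and delete its subtree.

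By the choice of $v$, every deleted vertex reaches $r$ at cost at most $\tau$. By the choice of $r$, the deleted subtree costs more than $\tau$, and it does not contain $r_0$. So there are at most $s-1$ deletions. At the end, declare $r_0$ a center.

Every center $r$ has $w(r)\le w(r_0)$, and thus $\tau\le(B-w(r))/s$. Hence at most $s$ of the sets $U_r$ cover $F\cap U$. We can therefore split $F\cap U$ into at most $s+s^2/s=2s$ parts, each a candidate in one call to Solve. Subadditivity completes the proof. ∎

**Theorem 7.** Problem 2 has a polynomial-time reduction with ratio $O(\beta(n\log n)^{1/3})$ that never exceeds the budget. Every polynomial reduction has worst-case ratio $\Omega((n/\log n)^{1/3})$.

**Proof:** The lower bound is Theorem 4. For the upper bound, we use the algorithm of Bateni, Hajiaghayi, and Liaghat [13]. Given nonnegative vertex prizes and no prescribed root, it finds in polynomial time an affordable tree whose total prize is within a factor $\gamma=O(\log n)$ of the best.

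Let $s=\lceil(\gamma n)^{1/3}\rceil$ and start with $U=V$. Run that algorithm with prize one on $U$ and zero elsewhere. If its tree contains at least $s^2/\gamma$ vertices of $U$, record the tree, remove its vertices from $U$, and repeat. Otherwise stop.

At most $\gamma n/s^2\le s$ trees are recorded, and they cover $V\setminus U$. At the end, every affordable set has fewer than $s^2$ vertices in $U$. Apply Lemma 8, and return the best among its output and the recorded trees. By subadditivity, the ratio is at most $s+2s\beta$. ∎

## V. RELATED WORK

For submodular goals, Xu et al. [14] improved the constant in [1], and Cadena et al. [9] improved the exponent in bounded doubling dimension. Tree embeddings give ratio $O(\log^{2+\delta}n)$ [2], [15]. Cervenjak et al. [3] obtain $O(r^\delta)$, where $r$ is the radius of the optimal solution. The recent submodular orienteering algorithm of Belgi and Nutov [4], combined with Lemma 1, gives $O(\log k)$. By Theorem 3, these last three guarantees cannot extend to subadditive goals, even with an exact solver. For subadditive goals on general graphs, we know of no earlier bound beyond the $O(\sqrt k)$ implicit in [1].

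Without connectivity, Horel and Singer [5] proved lower bounds for approximately submodular functions under value queries. Badanidiyuru, Dobzinski, and Oren [6] showed that demand queries give constant ratios for subadditive functions under cardinality and knapsack constraints. In our model, the unconnected problem is solved exactly, so the whole loss comes from connectivity.

Hiding a random set behind a fixed baseline function is a standard lower-bound technique [16], [17]. We adapt it to withstand exact optimization queries, and we embed it in every graph by means of the spread.

## VI. CONCLUSION

We studied the loss in reducing connected deployment to unconnected deployment. For subadditive goals and unit costs, the spread determines this loss on every graph up to a factor $O(\log n)$. In the worst case, the ratio $O(\sqrt k)$ of Kuo, Lin, and Tsai is optimal, and it remains so for any fixed relative departure from submodularity.

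Our lower bounds count queries, so they do not imply hardness for goals given by explicit formulas. We leave open a constant-factor characterization for every graph, and a graph-by-graph characterization under heterogeneous costs.

## REFERENCES

[1] T.-W. Kuo, K. C.-J. Lin, and M.-J. Tsai, "Maximizing submodular set function with connectivity constraint: Theory and application to networks," *IEEE/ACM Trans. Netw.*, 2015.

[2] G. Călinescu and A. Zelikovsky, "The polymatroid Steiner problems," *J. Comb. Optim.*, 2005.

[3] P. Cervenjak, J. Gan, N. Kakimura, S. W. Umboh, and A. Wirth, "A radius-sensitive approximation algorithm for connected submodular maximization," in *Proc. AAMAS*, 2026. arXiv:2605.30053.

[4] A. Belgi and Z. Nutov, "Group Steiner tree and directed submodular orienteering," arXiv:2612.31745, 2026.

[5] T. Horel and Y. Singer, "Maximization of approximately submodular functions," in *Proc. NIPS*, 2016.

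[6] A. Badanidiyuru, S. Dobzinski, and S. Oren, "Optimization with demand oracles," in *Proc. ACM EC*, 2012.

[7] A. Frank, "A weighted matroid intersection algorithm," *J. Algorithms*, 1981.

[8] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, 1968.

[9] J. Cadena, A. Marathe, and A. Vullikanti, "Finding spatial clusters susceptible to epidemic outbreaks due to undervaccination," in *Proc. AAMAS*, 2020.

[10] M. Charikar, C. Chekuri, T. Cheung, Z. Dai, A. Goel, S. Guha, and M. Li, "Approximation algorithms for directed Steiner problems," *J. Algorithms*, 1999.

[11] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. IEEE FOCS*, 2005.

[12] G. D'Angelo, E. Delfaraz, and H. Gilbert, "Budgeted out-tree maximization with submodular prizes," in *Proc. ISAAC*, 2022.

[13] M. Bateni, M. Hajiaghayi, and V. Liaghat, "Improved approximation algorithms for (budgeted) node-weighted Steiner problems," *SIAM J. Comput.*, 2018.

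[14] W. Xu et al., "Throughput maximization of UAV networks," *IEEE/ACM Trans. Netw.*, 2022.

[15] S. Im, V. Nagarajan, and R. van der Zwaan, "Minimum latency submodular cover," *ACM Trans. Algorithms*, 2016.

[16] V. Mirrokni, M. Schapira, and J. Vondrák, "Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions," in *Proc. ACM EC*, 2008.

[17] Z. Svitkina and L. Fleischer, "Submodular approximation: Sampling-based algorithms and lower bounds," *SIAM J. Comput.*, 2011.
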